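\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Lower Bound on the Incentive to Invest in Security\\ and the Price of Anarchy in Tree-Like Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents exposed to viruses and worms invest too little in security, because part of the benefit goes to others. Lelarge and Bolot computed the resulting price of anarchy on Erd\H{o}s--R\'enyi graphs for two extreme technologies and found that it can be very large. We ask how large it can be when the technology, the price and the network all vary. As in their computations, agents are identical, risk neutral and unaware of their position, and the planner chooses only the fraction that invests. We assume that a protected agent keeps a positive, arbitrarily small, probability of direct loss.

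Let $q^+$ and $q^-$ be the contagion probabilities without and with protection. We obtain three results. First, on every large locally tree-like network, an agent that invests alone gains at least a fraction $(1-q^-/q^+)(1-q^-)^{1/q^-}$ of the risk reduction it would get if everybody invested. Second, if all degrees are at least $d$ and $R=(d-1)q^+>1$, the limiting price of anarchy is at most $\frac{R}{R-1}\bigl(\frac{d-1}{d-2}\bigr)^{d-1}$, for every technology and every price. Third, we find the worst technology and the exact worst case on Erd\H{o}s--R\'enyi and random regular graphs. These examples show that the general bound is exact for $q^+=1$, where it equals $8$ for $d=3$, that it is always tight within a factor $4$, and that the worst case tends to $e$ as $R\to\infty$. We also show that short cycles can make the price of anarchy unbounded.
\end{abstract}

\noindent\textbf{Keywords:} Security, Epidemics, Price of Anarchy, Tipping, Local Mean Field, Moore bound.

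\section{Introduction}

A user who installs a security product lowers its own risk and also the risk of its neighbors. This can lead to two kinds of market failure. When the product is very good, users count on the investments of others. When it is poor, a user surrounded by infected machines gains little by investing alone, and the network can be trapped in a state where nobody invests. This paper measures how much these failures can cost.

Lelarge and Bolot \cite{lb08,lb08b} captured both effects in one model, which they solved on sparse random graphs by a Local Mean Field (LMF) analysis. On Erd\H{o}s--R\'enyi graphs, they gave formulas for the price of anarchy under strong protection, which stops all contagion, and under weak protection, which stops none. For the technologies in between they plotted adoption curves, on which both failures appear, but gave no bound. Lelarge \cite{lel12} later proved under-investment in a more general setting, and pointed to the coordination problem as a source of a very high price of anarchy.

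The worst-case bounds that we know of concern other games. In the inoculation game of Aspnes, Chang and Yampolskiy \cite{acy06}, protection is perfect, the $n$ agents know the graph, and the price of anarchy can be of order $n$. DiCicco, Poskanzer and Reichman \cite{dpr23} showed that the worst case is of order $\sqrt{n\Delta}$ for maximum degree $\Delta$. They also obtained an $O(1)$ bound on supercritical Erd\H{o}s--R\'enyi graphs for fixed costs. La \cite{la15} proved a tight bound, which grows with the average degree, for a population game in which losses from different attacks add up. These results do not cover the trap created by imperfect protection.

We bound the two failures together. The main step is a lower bound on the adoption curve. It rests on the following tension. Investing alone is useless only if an agent has many infected neighbors. But if the agents at risk have many neighbors at risk, and there are few short cycles, then the epidemic survives among them even when they all invest, so collective investment is of little use too. The bound needs no assumption on the degree distribution or on correlations between degrees.

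The link between percolation and the growth of non-backtracking walks is well known \cite{lyons90,knz14}, and conditioning on the infected set is a standard device in percolation. We count walks with the inequality behind the irregular Moore bound of Alon, Hoory and Linial \cite{ahl02}.

Section \ref{sec:model} recalls the model. Section \ref{sec:lower} gives the lower bound on the adoption curve. In Section \ref{sec:poa} we deduce bounds on the price of anarchy and give the examples that match them. Section \ref{sec:disc} compares our conclusions with those of \cite{lb08}. The proofs of the propositions are in the Appendix.

\section{A model for security investments and their cost}\label{sec:model}

\subsection{Epidemic model}

We use the model of \cite{lb08}. Agents occupy the vertices of a simple graph $G$ with $n$ vertices. The graph is fixed, or random and independent of everything else. An agent is in state $S$ if it invests in protection and in state $N$ otherwise.

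An agent suffers a direct loss with probability $p^-$ in state $S$ and $p^+$ in state $N$. For each ordered pair of neighbors $(u,v)$, the arc $u\to v$ is open with probability $q^-$ if $v$ is in state $S$ and $q^+$ if $v$ is in state $N$. Given the states, all these events are independent. An agent is infected if it suffers a direct loss, or can be reached along open arcs from an agent that does. We assume
\[
0<p^-\le p^+\le 1,\qquad 0\le q^-\le q^+\le 1,\qquad q^+>0,
\]
and we call $(p^-,q^-)$ the \emph{technology}. We return to the condition $p^->0$ in Section \ref{sec:disc}.

\subsection{Economic model}

As in the price of anarchy computations of \cite{lb08}, agents are risk neutral, pay the same price $c>0$ for protection, and suffer the same loss when infected. We normalize this loss to $1$. Agents are placed on the vertices uniformly at random and decide without seeing their position.

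Suppose that each agent invests independently with probability $\gamma$. Let $p^{N,\gamma}$ and $p^{S,\gamma}$ be the probabilities that a uniformly chosen vertex is infected when its own state is set to $N$ and to $S$. Define
\[
c^\gamma=p^{N,\gamma}-p^{S,\gamma},\qquad
L(\gamma)=\gamma p^{S,\gamma}+(1-\gamma)p^{N,\gamma},\qquad
W(\gamma)=\gamma c+L(\gamma).
\]
Here $c^\gamma$ is what an agent is willing to pay, and $\gamma\mapsto c^\gamma$ is the \emph{adoption curve}. The mean loss is $L$ and the social cost is $W$. By the natural coupling, $p^{N,\gamma}$, $p^{S,\gamma}$ and $L(\gamma)$ are non-increasing in $\gamma$. We write
\[
s=p^{S,1}=L(1)\ge p^-
\]
for the risk that remains when everybody invests.

We call $\gamma$ an \emph{equilibrium} if $\gamma<1$ implies $c\ge c^\gamma$ and $\gamma>0$ implies $c\le c^\gamma$. The price of anarchy is
\[
P_a(c)=\frac{\max\{W(\gamma):\gamma\text{ an equilibrium}\}}{\min\{W(\gamma'):0\le\gamma'\le 1\}} .
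\]
At an equilibrium $\gamma$ we have $W(\gamma)=\min(c+p^{S,\gamma},p^{N,\gamma})$, whereas $W(\gamma')$ is always an average of $c+p^{S,\gamma'}$ and $p^{N,\gamma'}$. Hence $W(\gamma')\ge W(\gamma)$ for $\gamma'\le\gamma$, and only the values $\gamma'>\gamma$ matter. For these we have $\gamma<1$, so that
\begin{equation}\label{eq:red}
W(\gamma)=p^{N,\gamma}\qquad\text{and}\qquad W(\gamma')\ge\gamma'c^\gamma+L(\gamma').
\end{equation}

\subsection{Tree-like networks and the LMF}\label{sec:lmf}

For an integer $T\ge1$, let $\varepsilon_T$ be the expected fraction of vertices within distance $T$ of a cycle of length at most $2T$. A family of graphs $G^{(n)}$ is \emph{tree-like} if $\varepsilon_T\to0$ as $n\to\infty$ for every $T$. This includes every family that converges locally to a random tree.

Our examples use two such families. For the Erd\H{o}s--R\'enyi graph $G(n,\lambda/n)$, put
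\[
\Psi(z)=\Psi_*(z)=e^{-\lambda(1-z)},\qquad \nu=\lambda .
\]
For the random $d$-regular graph with $d\ge3$, put
\[
\Psi(z)=z^d,\qquad\Psi_*(z)=z^{d-1},\qquad\nu=d-1 .
\]
In both cases the LMF of \cite{lb08} is given by
\begin{equation}\label{eq:lmf}
p^{N,\gamma}=1-(1-p^+)\Psi(1-q^+h(\gamma)),\qquad
p^{S,\gamma}=1-(1-p^-)\Psi(1-q^-h(\gamma)),
\end{equation}
where $h(\gamma)$ is the fixed point in $[0,1]$ of
\[
g_\gamma(y)=1-\gamma(1-p^-)\Psi_*(1-q^-y)-(1-\gamma)(1-p^+)\Psi_*(1-q^+y).
\]
This fixed point is unique because $g_\gamma$ is concave and $g_\gamma(0)>0$. It is non-increasing in $\gamma$ because $g_\gamma$ is. The quantities (\ref{eq:lmf}) are the limits of their finite counterparts; we recall the argument in Appendix \ref{ap:tight}.

\section{A lower bound on the adoption curve}\label{sec:lower}

\subsection{Finite graphs}

An unprotected agent lowers its risk by $c^\gamma$ if it invests alone, and by $p^{N,\gamma}-s$ if everybody invests. We compare these two gains. For $x\ge1$ and $0<q\le q^+$, let
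\[
\kappa_x(q)=\Bigl(1-\frac{q}{q^+}\Bigr)(1-q)^{x/q},\qquad \kappa_x(0)=e^{-x}.
\]
The function $\kappa_x$ is continuous, decreasing and at most $1/e$. For an integer $T\ge1$, let
\begin{equation}\label{eq:delta}
\delta=\frac{x^{-T}+\varepsilon_T}{p^-}.
\end{equation}

\begin{proposition}\label{prop:main}
For every graph, every $x\ge1$, every $T\ge1$ and every $\gamma\in[0,1]$,
\[
c^\gamma\ \ge\ \kappa_x(q^-)\,\bigl(p^{N,\gamma}-s\bigr)-\delta s .
\]
\end{proposition}

The proof, in Appendix \ref{ap:main}, looks at the agents that would be infected if unprotected, but not if everybody invested. Contagion with probability $q^-$ cannot be supercritical on the subgraph that they induce. Hence the average degree of this subgraph is at most about $1+1/q^-$. An agent of degree $m$ in it is saved by its own investment with probability at least $(1-q^-/q^+)(1-q^-)^{m-1}$, in an averaged sense, and this expression is convex in $m$.

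\subsection{Asymptotic results}

Consider a tree-like family with fixed parameters $p^\pm,q^\pm$. We let $n\to\infty$, then $T\to\infty$, then $x\downarrow1$ in Proposition \ref{prop:main}. This gives, uniformly in $\gamma$,
\begin{equation}\label{eq:asym}
c^\gamma\ \ge\ \Bigl(1-\frac{q^-}{q^+}\Bigr)(1-q^-)^{1/q^-}\,\bigl(p^{N,\gamma}-s\bigr)-o(1).
\end{equation}
The first factor is the efficacy of the product against a single attack. The second is the most that repeated attacks can take away. It is at least $1/4$ for $q^-\le1/2$, and tends to $1/e$ as $q^-\to0$.

\begin{remark}
Some condition on cycles is needed. On disjoint cliques of size $m$ with $p^+=1$, we have $c^0\le(1-q^-)^{m-1}$ and $p^{N,0}-s\ge1-mp^-$. For any $q^->0$, the ratio of these two quantities can be made arbitrarily small.
\end{remark}

\section{Network externalities and the worst-case price of anarchy}\label{sec:poa}

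\subsection{The cost of being trapped}

We first compare an equilibrium with full adoption and with the other equilibria. No assumption on the degrees is needed.

\begin{proposition}\label{prop:trap}
Assume that $q^-<q^+$, and that $\delta\le1/20$ for some $x\ge1$ and $T\ge1$. Let $\gamma$ be an equilibrium, and let $\gamma'$ be either $1$ or another equilibrium at the same price. Then
\[
W(\gamma)\le W(\gamma')/\kappa_x(q^-).
\]
On a tree-like family with fixed $p^\pm,q^\pm$, the ratio $W(\gamma)/W(\gamma')$ is therefore at most $1/\kappa_1(q^-)+o(1)$, uniformly in the price.
\end{proposition}

\subsection{A bound for all technologies}

The constant of Proposition \ref{prop:trap} diverges as protection becomes weak. Also, the planner may prefer to protect only part of the population. Both difficulties can be overcome when the minimum degree makes the unprotected network supercritical.

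\begin{proposition}\label{prop:poa}
Assume that all degrees are at least $d\ge3$ and that $R=(d-1)q^+>1$. If $\delta\le1/20$ for some $x\in[1,R)$ and $T\ge1$, then for every price $c$,
\[
P_a(c)\le\frac{R}{R-x}\Bigl(1-\frac{x}{d-1}\Bigr)^{-(d-1)} .
\]
In particular, for every tree-like family with all degrees at least $d$, every $p^+$ and every fixed technology,
\begin{equation}\label{eq:poa}
\limsup_{n\to\infty}\ \sup_{c>0}P_a(c)\ \le\ \frac{R}{R-1}\Bigl(\frac{d-1}{d-2}\Bigr)^{d-1}\ \le\ \frac{4R}{R-1}.
\end{equation}
\end{proposition}

Propositions \ref{prop:trap} and \ref{prop:poa} are proved in Appendix \ref{ap:poa}.

\subsection{Erd\H{o}s--R\'enyi and random regular graphs}

For the two LMF models of Section \ref{sec:lmf} we can find the worst case exactly. Let $h^*=h(0)$. Neither $h^*$ nor $p^{N,0}$ depends on the technology.

\begin{proposition}\label{prop:exact}
Consider the LMF of the Erd\H{o}s--R\'enyi graph, or of the random $d$-regular graph with $d\ge 3$. Fix $p^+,q^+\in(0,1]$ and let $q_c=\min(q^+,1/\nu)$. Then
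\[
\sup_{p^-,\,q^-,\,c}P_a(c)=\frac{p^{N,0}}{p^{N,0}-1+\Psi(1-q_ch^*)} .
\]
The supremum is approached by taking $q^-=q_c$, $c=c^0$ and $p^-\downarrow0$. For the Erd\H{o}s--R\'enyi graph with $\lambda q^+\ge1$, it equals
\begin{equation}\label{eq:er}
\frac{h^*}{h^*-1+e^{-h^*}},\qquad\text{where } h^*=1-(1-p^+)e^{-\lambda q^+h^*},
\end{equation}
which tends to $e$ as $\lambda q^+\to\infty$.
\end{proposition}

The proof is in Appendix \ref{ap:exact}. In a supercritical network, the worst case is thus reached between the strong and weak cases of \cite{lb08}. The product is just good enough to stop the epidemic if everybody buys it, and just expensive enough that nobody does.

These examples show how far the general bounds can be improved. Let $K(d,q^+)$ be the supremum of the left-hand side of (\ref{eq:poa}) over all tree-like families with all degrees at least $d$, all $p^+$ and all technologies.

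\begin{proposition}\label{prop:tight}
Let $d\ge3$ and $R=(d-1)q^+>1$. Then
\[
\max\Bigl\{\frac{R}{R-1},\ \Bigl(\frac{d-1}{d-2}\Bigr)^{d}\Bigr\}\ \le\ K(d,q^+)\ \le\ \frac{R}{R-1}\Bigl(\frac{d-1}{d-2}\Bigr)^{d-1}.
\]
In particular,
\begin{itemize}
\item $K(d,1)=\bigl(\frac{d-1}{d-2}\bigr)^d$, so that $K(3,1)=8$ and $K(4,1)=81/16$;
\item the upper bound is always within a factor $4$ of $K(d,q^+)$;
\item $K(d,q^+)\to e$ whenever $R\to\infty$.
\end{itemize}
Moreover, for $q^+=1$ and $q^-\in\{1/2,1/3,\dots\}$, the constant $\kappa_1(q^-)$ cannot be improved in (\ref{eq:asym}) or in Proposition \ref{prop:trap}.
\end{proposition}

This is proved in Appendix \ref{ap:tight}.

\subsection{Networks with short cycles}

Proposition \ref{prop:poa} applies to finite graphs, so we can ask how long their cycles must be. Girth of order $\log(1/p^-)$ suffices, and in general this order is needed.

\begin{proposition}\label{prop:girth}
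Fix $d\ge3$, $q^+$ with $R=(d-1)q^+>1$, and $\eta\in(0,1)$.
\begin{itemize}
\item There is a constant $C$ such that, for all small enough $p^-$, every graph with all degrees at least $d$ and girth at least $(2+\eta)\log_R(1/p^-)$ has $P_a(c)\le C$ for all $p^+$, $q^-$ and $c$.
\item If $q^+=q^-=1$ and $p^+\in(0,1)$ is fixed, there are $d$-regular graphs of girth at least $(1-\eta)\log_R(1/p^-)$ on which $\sup_cP_a(c)\to\infty$ as $p^-\to0$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{ap:girth}.

\section{Discussion}\label{sec:disc}

Our bounds may seem to contradict the formula $P_a(c)\sim h^*/c$ obtained in \cite{lb08} for weak protection. That formula assumes $p^-=0$ and uses $h(1)=0$. If every agent invests and direct losses are impossible, then indeed no epidemic starts. But when $\lambda q^->1$, the map $g_1$ then has a second, positive fixed point. It is this one that we obtain as $p^-\downarrow0$ or as $\gamma\uparrow1$.

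The difference is large. Take $\lambda=10$, $q^+=0.5$ and $p^+=0.01$, the values used for the adoption curves of \cite{lb08}. Then $h^*=0.99309\ldots$ and the LMF gives the following.
\begin{itemize}
\item With weak protection, $p^-=0$ and $h(1)=0$, the price of anarchy is about $14{,}000$ for $c$ just above $c^0$.
\item With weak protection and any $p^->0$, we have $h(1)>0.993$, so $P_a(c)\le h^*/h(1)<1.001$.
\item Over all technologies with $p^->0$ and all prices, the supremum (\ref{eq:er}) is $2.73\ldots$
\end{itemize}
On such a network, a very large gain from coordination requires that no infection ever enter. Once a positive fraction of direct attacks succeeds, the market failure costs only a small constant factor.

Our results also indicate where a large price of anarchy can be found. The factor $R/(R-1)$ in Proposition \ref{prop:tight} shows that it occurs near the epidemic threshold. Proposition \ref{prop:girth} shows that it occurs when agents form small, tightly connected groups. Such a group can escape infection altogether if all its members invest, while a single member gains almost nothing.

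Some questions remain. For $q^+<1$ we have determined $K(d,q^+)$ only up to the gap in Proposition \ref{prop:tight}, and we do not know whether regular graphs are always the worst. Our bounds on the price of anarchy also do not cover agents with different costs, agents who know their position, or a planner who targets particular vertices.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:main}}\label{ap:main}

Write $a=q^-$ and $b=q^+$. If $a=0$, then $p^{S,\gamma}=s=p^-$ and $c^\gamma=p^{N,\gamma}-s$. If $a=b$, then $\kappa_x(a)=0$. The claim is clear in both cases, so assume $0<a<b$. We will prove that
\begin{equation}\label{eq:goal}
c^\gamma\ge\kappa_x(a)\,(p^{N,\gamma}-s)-\varepsilon_T-\frac{s}{p^-x^T}.
\end{equation}
This implies the proposition, since $s\ge p^-$. Inequality (\ref{eq:goal}) is preserved by averaging over $G$, so we may take $G$ fixed.

Attach independent uniform variables on $[0,1]$ to the vertices and arcs, denoted by $U_v$ and $U_{uv}$. A vertex $v$ in state $S$ suffers a direct loss if $U_v\le p^-$, and the arc $u\to v$ is open if $U_{uv}\le a$. In state $N$ the thresholds are $p^+$ and $b$. Draw the states independently with parameter $\gamma$, and define three sets:
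\begin{itemize}
\item $J$ contains $v$ if $v$ is infected when its own state is set to $N$ and the other states are unchanged;
\item $J'$ contains $v$ if $v$ is infected when its own state is set to $S$ and the other states are unchanged;
\item $I$ is the set of infected vertices when all states are set to $S$.
\end{itemize}
Then $I\subseteq J'\subseteq J$ and
\[
\EE|J\setminus J'|=nc^\gamma,\qquad \EE|J\setminus I|=n(p^{N,\gamma}-s),\qquad\EE|I|=ns .
\]
Let $F$ be the subgraph of $G$ induced by $J\setminus I$, and let
\[
\psi(m)=(1-a/b)(1-a)^{m-1}.
\]
The function $\psi$ is convex and decreasing. Since $b\le1$, we have $\psi(m)\le(1-a)^m\le1$ for $m\ge0$.

\begin{lemma}\label{lem:save}
$\EE|J\setminus J'|\ge\EE\sum_{v\in F}\psi(\deg_Fv)$.
\end{lemma}

\begin{proof}
Fix $v$. Let $M$ be the set of neighbors of $v$ that are infected in the graph $G-v$. Let $M_S\subseteq M$ be the set of those infected in $G-v$ when all states are $S$. These sets do not depend on $U_v$ or on the variables $U_{uv}$. Considering the last arc of a self-avoiding open path to $v$, we get
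\begin{align*}
v\in J&\iff U_v\le p^+\text{ or }U_{uv}\le b\text{ for some }u\in M,\\
v\in J'&\iff U_v\le p^-\text{ or }U_{uv}\le a\text{ for some }u\in M,\\
v\in I&\iff U_v\le p^-\text{ or }U_{uv}\le a\text{ for some }u\in M_S.
\end{align*}
Let $m=|M\setminus M_S|$. Condition on $M$, $M_S$, $U_v$ and $(U_{uv})_{u\in M_S}$, and write $\PP'$ for the conditional probability. This conditioning determines whether $v\in I$, and leaves $m$ independent uniform variables $U_{uv}$, $u\in M\setminus M_S$. We claim that
\begin{equation}\label{eq:cond}
\PP'(v\in J\setminus J')\ge\psi(m)\,\PP'(v\in J\setminus I).
\end{equation}
If $v\in I$, both sides vanish. Suppose that $v\notin I$. If the revealed variables already put $v$ in $J$, the left-hand side is $(1-a)^m\ge\psi(m)$. Otherwise $\PP'(v\in J)=1-(1-b)^m$, and the left-hand side is
\begin{align*}
(1-a)^m-(1-b)^m&=(b-a)\sum_{i=0}^{m-1}(1-b)^i(1-a)^{m-1-i}\\
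&\ge(b-a)(1-a)^{m-1}\,\frac{1-(1-b)^m}{b}=\psi(m)\,\PP'(v\in J).
\end{align*}
This proves (\ref{eq:cond}).

Now suppose that $v\in J\setminus I$, and let $u\in M\setminus M_S$. Then $u$ is infected in $G$, so $u\in J$. If $u$ were in $I$, a path infecting $u$ when all states are $S$ would lie in $I$. It would therefore avoid $v$, and we would have $u\in M_S$. Hence $u\in J\setminus I$, and $m\le\deg_Fv$. We take expectations in (\ref{eq:cond}), use that $\psi$ is decreasing, and sum over $v$.
\end{proof}

A walk is non-backtracking if it never reverses the edge that it has just used. Let $w_T(H)$ be the number of directed non-backtracking walks with $T$ edges in a graph $H$. Let $Z$ be the set of vertices of $G$ that lie on a cycle of length at most $2T$, and let $F_0=F-Z$.

\begin{lemma}\label{lem:walks}
$\EE\,w_T(F_0)\le ns/(p^-a^T)$.
\end{lemma}

\begin{proof}
The graph $F_0$ is a subgraph of $H=G-I-Z$, which has no cycle of length at most $2T$. So the walks counted by $w_T(H)$ are paths, and each is determined by its first and last vertices.

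Call an arc $a$-open if its variable is at most $a$. For a fixed set $A$, the event $\{I=A\}$ does not involve the arcs with both ends outside $A$. Given $I$, each of our paths is therefore $a$-open with probability $a^T$. Let $C_v$ be the set of vertices, including $v$, from which $v$ can be reached along $a$-open arcs of $G$. At most $|C_v|$ of our paths are $a$-open and end at $v$. Hence
\[
a^T\,\EE\,w_T(H)\le\sum_v\EE\bigl[|C_v|\,\mathbf 1_{v\notin I}\bigr]=\sum_v\EE\bigl[|C_v|(1-p^-)^{|C_v|}\bigr].
\]
The equality holds because $v\notin I$ exactly when $U_u>p^-$ for all $u\in C_v$. Since $kp(1-p)^k\le1-(1-p)^k$, the last sum is at most $\sum_v\PP(v\in I)/p^-=ns/p^-$.
\end{proof}

The next lemma is a form of the inequality of Alon, Hoory and Linial \cite{ahl02}. We include their argument for completeness.

\begin{lemma}\label{lem:moore}
For every finite graph $H$ and every real $\rho\ge1$,
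\[
\sum_{v\in H}(\deg_Hv-1-\rho)\le w_T(H)/\rho^{T-1}.
\]
\end{lemma}

\begin{proof}
The left-hand side equals $2e(H)-(1+\rho)|H|$, where $e(H)$ and $|H|$ count edges and vertices. Deleting a vertex of degree at most $1$ does not decrease it, and does not increase $w_T$. We may thus assume that $H$ is non-empty with all degrees at least $2$. We may also assume that its average degree $\bar d$ exceeds $1+\rho$.

Start a non-backtracking random walk from a uniformly chosen arc. Each later arc is again uniform, so the entropy of the first $T$ arcs is
\[
\ln(2e(H))+(T-1)\sum_v\frac{\deg v}{2e(H)}\ln(\deg v-1)\ \ge\ \ln(2e(H))+(T-1)\ln(\bar d-1),
\]
by the convexity of $t\ln(t-1)$ on $[2,\infty)$. This entropy is at most $\ln w_T(H)$. Hence $w_T(H)\ge2e(H)\rho^{T-1}$, which gives the claim.
\end{proof}

We can now prove (\ref{eq:goal}). Let $\rho=x/a\ge1$, $\Lambda=-\ln(1-a)$ and $\kappa=\kappa_x(a)=\psi(1+\rho)$. By convexity,
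\[
\psi(m)\ge\kappa-\kappa\Lambda(m-1-\rho).
\]
Also $\kappa\Lambda\rho\le\Lambda\rho e^{-\Lambda\rho}\le1$. Lemma \ref{lem:moore} then gives
\[
\sum_{v\in F_0}\psi(\deg_{F_0}v)\ge\kappa|F_0|-w_T(F_0)/\rho^T .
\]
Let $Z^+$ consist of $Z$ and its neighbors, so that $|Z^+|\le n\varepsilon_T$. A vertex of $F_0$ outside $Z^+$ has the same degree in $F$ and in $F_0$. Since $0\le\psi\le1$ and $\kappa|F_0|\ge\kappa|F|-|Z|$, we obtain
\[
\sum_{v\in F}\psi(\deg_Fv)\ge\sum_{v\in F_0}\psi(\deg_{F_0}v)-|Z^+\setminus Z|\ge\kappa|F|-|Z^+|-w_T(F_0)/\rho^T .
\]
We take expectations, apply Lemmas \ref{lem:save} and \ref{lem:walks}, and divide by $n$. As $a\rho=x$, this gives (\ref{eq:goal}).

\subsection{Proof of Propositions \ref{prop:trap} and \ref{prop:poa}}\label{ap:poa}

For $q<1$, write
\[
\kappa_x(q)=\Bigl(1-\frac q{q^+}\Bigr)e^{-x\varphi(q)},\qquad \varphi(q)=-\frac{\ln(1-q)}{q}=\sum_{k\ge0}\frac{q^k}{k+1}.
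\]
The function $\varphi$ is increasing and at least $1$.

Let $\gamma$ be an equilibrium. As noted before (\ref{eq:red}), it suffices to compare it with $\gamma'>\gamma$. Put
\[
\bar q=\gamma'q^-+(1-\gamma')q^+ .
\]
We have $\gamma'(1-q^-/q^+)=1-\bar q/q^+$ and $q^-\le\bar q$, so $\gamma'\kappa_x(q^-)\ge\kappa_x(\bar q)$. By (\ref{eq:red}) and Proposition \ref{prop:main},
\[
W(\gamma')\ge\kappa_x(\bar q)\bigl(W(\gamma)-s\bigr)-\delta s+L(\gamma').
\]
Since $s\le L(\gamma')$ and $\kappa_x\le1/e$, it follows that
\begin{equation}\label{eq:key}
W(\gamma')\ge\kappa_x(\bar q)\,W(\gamma)+(1-e^{-1}-\delta)\,L(\gamma').
\end{equation}

Taking $\gamma'=1$ gives $W(1)\ge\kappa_x(q^-)W(\gamma)$. If $\gamma'>\gamma$ is an equilibrium, then $W(\gamma')=c+p^{S,\gamma'}\ge c+s=W(1)$. This proves the finite statement of Proposition \ref{prop:trap}.

For Proposition \ref{prop:poa}, we need to know that the loss is large when $\bar q$ is above the epidemic threshold.

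\begin{lemma}\label{lem:loss}
If all degrees are at least $d$, $\delta\le1$ and $\bar q>x/(d-1)$, then
\[
L(\gamma')\ge\frac{1-\delta}{q^+}\Bigl(\bar q-\frac1{d-1}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $v$ be at distance more than $T$ from every cycle of length at most $2T$. The non-backtracking walks from $v$ with at most $T$ edges have distinct endpoints. So $G$ contains a complete $(d-1)$-ary tree of height $T$ rooted at $v$.

Let $y_k$ be the probability that the root of such a tree of height $k$ is infected from within the tree, when states are drawn with parameter $\gamma'$. Then $y_0\ge p^-$ and $L(\gamma')\ge(1-\varepsilon_T)y_T$. Put $t=\bar q/q^+$, so that $tR>x\ge 1$. Let $Q\in\{q^-,q^+\}$ be the contagion probability of the root, which has mean $\bar q$. The map $q\mapsto1-(1-qy_k)^{d-1}$ is concave and vanishes at $0$. Hence
\[
y_{k+1}\ge\EE\bigl[1-(1-Qy_k)^{d-1}\bigr]\ge t\bigl(1-(1-q^+y_k)^{d-1}\bigr)\ge\frac{tRy_k}{1+Ry_k}.
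\]
Thus $1/y_{k+1}\le1/(tRy_k)+1/t$. Iterating, we get
\[
\frac1{y_T}\le\frac{x^{-T}}{p^-}+\frac1{t-1/R}.
\]
Since $0<t-1/R\le1$, this gives $y_T\ge(1-x^{-T}/p^-)(t-1/R)$. We conclude by noting that $(1-\varepsilon_T)(1-x^{-T}/p^-)\ge1-\delta$.
\end{proof}

We also need a bound on the slope of $\kappa_x$. From the series for $\varphi$,
\[
(1-q)\varphi'(q)=\sum_{k\ge0}\frac{q^k}{(k+1)(k+2)}\le\frac{\varphi(q)}2 .
\]
As $x\varphi\ge1$ and $e^{-y}(1+y/2)$ is decreasing for $y\ge0$, we get for $0<q<q^+$
\begin{equation}\label{eq:slope}
-q^+\kappa_x'(q)=e^{-x\varphi(q)}\bigl(1+x(q^+-q)\varphi'(q)\bigr)\le e^{-x\varphi(q)}\Bigl(1+\frac{x\varphi(q)}2\Bigr)\le\frac3{2e}.
\end{equation}

Let $q_0=x/(d-1)$, which is less than $q^+$. We claim that $W(\gamma')\ge\kappa_x(q_0)W(\gamma)$. If $\bar q\le q_0$, this follows from (\ref{eq:key}) because $\kappa_x$ is decreasing. Suppose that $\bar q>q_0$. For $\delta\le1/20$ we have
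\[
(1-e^{-1}-\delta)(1-\delta)>0.552>\frac3{2e}.
\]
Lemma \ref{lem:loss}, the bound (\ref{eq:slope}) and $W(\gamma)=p^{N,\gamma}\le1$ then give
\[
(1-e^{-1}-\delta)L(\gamma')\ge\frac3{2e}\cdot\frac{\bar q-q_0}{q^+}\ge\bigl(\kappa_x(q_0)-\kappa_x(\bar q)\bigr)W(\gamma),
\]
and the claim follows again from (\ref{eq:key}). Since $\kappa_x(q_0)=(1-x/R)(1-x/(d-1))^{d-1}$, the finite statement of Proposition \ref{prop:poa} is proved.

For a tree-like family, fix $x>1$ close to $1$ and choose $T$ with $x^{-T}\le p^-/40$. Then $\delta\le1/20$ for all large $n$. Letting $x\downarrow1$ gives the asymptotic statements of both propositions.

\subsection{Proof of Proposition \ref{prop:exact}}\label{ap:exact}

Let $f(y)=1-\Psi(1-y)$. This function is increasing and concave on $[0,1]$, with $f(0)=0$. By (\ref{eq:lmf}),
\[
p^{N,\gamma}=p^++(1-p^+)f(q^+h(\gamma)).
\]
Put $\alpha=f(q_ch^*)/p^{N,0}$. We have $\alpha<1$, because $f(q_ch^*)<1$ and $p^{N,0}\ge p^++(1-p^+)f(q_ch^*)$. We must show that the supremum is $1/(1-\alpha)$.

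\emph{Upper bound.} Let $\gamma$ be an equilibrium and let $\gamma'>\gamma$. Write $h=h(\gamma)$ and $h'=h(\gamma')$, so that $0<h'\le h\le h^*$. Let $(\Pi,Q)$ equal $(p^-,q^-)$ with probability $\gamma'$ and $(p^+,q^+)$ otherwise. By (\ref{eq:red}) and (\ref{eq:lmf}),
\[
W(\gamma)-W(\gamma')\le\EE\Bigl[(1-\Pi)\bigl(\Psi(1-Qh')-\Psi(1-Qh)\bigr)\Bigr].
\]
The right-hand side vanishes if $h'=1$, so assume $h'<1$. Let $\tilde Q=Q$ in the Erd\H{o}s--R\'enyi case and $\tilde Q=Q/(1-Qh')$ in the regular case. Let $\omega=(1-\Pi)\Psi_*(1-Qh')$, which lies in $[0,1]$. In both cases $\tilde Q(h-h')\in[0,1]$, and direct substitution gives
\[
\Psi(1-Qh)=\Psi(1-Qh')\,\Psi\bigl(1-\tilde Q(h-h')\bigr),\qquad
g_{\gamma'}'(h')=\nu\,\EE[\omega\tilde Q],\qquad\omega\tilde Q\le q^+ .
\]
Since $g_{\gamma'}$ is concave, with $g_{\gamma'}(0)\ge0$ and $g_{\gamma'}(h')=h'>0$, we have $g_{\gamma'}'(h')\le1$. Therefore $\EE[\omega\tilde Q]\le q_c$. Using $\Psi\le\Psi_*$, then $\omega f(y)\le f(\omega y)$ and Jensen's inequality, we obtain
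\[
W(\gamma)-W(\gamma')\le\EE\bigl[\omega f(\tilde Q(h-h'))\bigr]\le f\bigl(\EE[\omega\tilde Q]\,(h-h')\bigr)\le f(q_ch).
\]

It remains to compare $f(q_ch)$ with $W(\gamma)=p^{N,\gamma}$. The elasticity $yf'(y)/f(y)$ equals $\lambda y/(e^{\lambda y}-1)$ in the first case and $d/\sum_{i=0}^{d-1}(1-y)^{-i}$ in the second. Both are decreasing in $y$. As $q_c\le q^+$, the ratio $f(q^+h)/f(q_ch)$ is thus non-increasing in $h$, and so is
\[
\frac{p^++(1-p^+)f(q^+h)}{f(q_ch)} .
\]
At $h=h^*$ this expression equals $1/\alpha$. Hence $f(q_ch)\le\alpha W(\gamma)$, and $W(\gamma')\ge(1-\alpha)W(\gamma)$.

\emph{Lower bound.} Take $q^-=q_c$ and
\[
c=c^0=p^{N,0}-1+(1-p^-)\Psi(1-q_ch^*).
\]
As $p^-\downarrow0$, this price tends to $(1-\alpha)p^{N,0}>0$. The value $\gamma=0$ is an equilibrium, so $P_a(c)\ge p^{N,0}/(c^0+s)$.

Any limit point of $h(1)$ as $p^-\downarrow0$ solves $y=1-\Psi_*(1-q_cy)$. For $y>0$, strict concavity gives $1-\Psi_*(1-q_cy)<\nu q_cy\le y$. So $h(1)\to0$ and $s\to0$, and the lower bound tends to $1/(1-\alpha)$.

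Finally, in the Erd\H{o}s--R\'enyi case we have $p^{N,0}=h^*$, which gives (\ref{eq:er}). As $\lambda q^+\to\infty$, we have $h^*\to1$ and (\ref{eq:er}) tends to $e$.

\subsection{Proof of Proposition \ref{prop:tight}}\label{ap:tight}

We first recall why (\ref{eq:lmf}) describes large graphs. Suppose that $v$ is infected in $G$ but not within its ball of radius $T$. Then there is an open path with $T$ edges ending at $v$, and no vertex on any such path suffers a direct loss. Conditioning on the graph, the states and the arcs shows that this has probability at most $(1-p^-)^T$. For our two families, the ball converges in law to the first $T$ generations of the Poisson or regular tree. On that tree the infection probabilities are given by (\ref{eq:lmf}), with $h(\gamma)$ replaced by the $T$-th iterate of $g_\gamma$ at $0$. These iterates increase to $h(\gamma)$. Hence $p^{N,\gamma}$ and $p^{S,\gamma}$ converge to their LMF values for each $\gamma$.

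The inequality $P_a(c^0)\ge p^{N,0}/(c^0+s)$ holds on finite graphs too. So $K(d,q^+)$ is at least the value $1/(1-\alpha)$ of Proposition \ref{prop:exact} for the $d$-regular graph, for every $p^+$. Here $q_c=1/(d-1)=q^+/R$. We make two choices.

If $p^+=1$, or if $q^+=1$ and $p^+$ is arbitrary, then $h^*=p^{N,0}=1$. The value is then $\bigl(\frac{d-1}{d-2}\bigr)^d$.

Next let $p^+\downarrow0$. We have $h^*\ge1-(1-q^+h^*)^{d-1}\ge Rh^*/(1+Rh^*)$ and $h^*>0$, so $h^*\ge1-1/R$. By concavity of $f$,
\[
\alpha\ge\frac1R\cdot\frac{f(q^+h^*)}{p^++f(q^+h^*)}\longrightarrow\frac1R .
\]
Hence $K(d,q^+)\ge R/(R-1)$.

The upper bound on $K(d,q^+)$ is (\ref{eq:poa}). The three consequences follow because $R/(R-1)=(d-1)/(d-2)$ when $q^+=1$, because $\bigl(\frac{d-1}{d-2}\bigr)^{d-1}\le4$, and because $R\to\infty$ forces $d\to\infty$.

For the last statement, take the $d$-regular LMF with $q^+=1$, $q^-=1/(d-1)$ and $p^+=1/2$. Then $p^{N,0}=1$. As $p^-\downarrow0$,
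\[
c^0\to(1-q^-)^d=\kappa_1(q^-),\qquad s\to0,\qquad c^1\to1/2>\kappa_1(q^-).
\]
So the constant in (\ref{eq:asym}) is approached at $\gamma=0$. At the price $c=c^0$, both $0$ and $1$ are equilibria for small $p^-$ and large $n$. The ratio of their costs tends to $1/\kappa_1(q^-)$ as $n\to\infty$ and then $p^-\downarrow0$.

\subsection{Proof of Proposition \ref{prop:girth}}\label{ap:girth}

For the first statement, let $k$ be the girth. Take $T=\lfloor(k-1)/2\rfloor$ and $x=R^{4/(4+\eta)}\in(1,R)$. Then $\varepsilon_T=0$ and $T\ge k/2-1$, so
\[
x^{-T}\le x\,(p^-)^{(4+2\eta)/(4+\eta)}\le p^-/20
\]
for small $p^-$. Proposition \ref{prop:poa} gives a bound that depends only on $d$, $q^+$ and $\eta$.

For the second statement we have $R=d-1$. Erd\H{o}s and Sachs \cite{es63} proved that, for all $d\ge3$ and $k\ge3$, there is a $d$-regular graph with girth at least $k$ and at most $4(d-1)^k$ vertices. Take $k=\lceil(1-\eta)\log_R(1/p^-)\rceil$. Let $G$ consist of any number of copies of one connected component of such a graph. This component has $m$ vertices, where $k\le m\le4R\,(p^-)^{-(1-\eta)}$.

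Since $q^+=q^-=1$, an agent is infected exactly when some agent of its component suffers a direct loss. Hence
\[
p^{N,0}=1-(1-p^+)^m,\qquad c^0\le(1-p^+)^{m-1},\qquad s\le mp^-\le4R\,(p^-)^\eta .
\]
At the price $c=(1-p^+)^{m-1}$, the value $\gamma=0$ is an equilibrium. As $p^-\to0$ we have $m\to\infty$, and $P_a(c)\ge p^{N,0}/(c+s)\to\infty$.

\end{document}
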